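# The Critical Degree of Staleness in Federated Learning with Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

In the FedStream scheme, every client keeps a random fraction $\theta$ of its buffer in each round, adds fresh samples, and takes one gradient step on the whole buffer. The existing convergence bound assumes that the reused samples still give unbiased gradients, and it postulates a penalty that is linear in staleness. We remove both assumptions and prove a dimension-free bound, valid at every horizon, for smooth sample losses with bounded gradient variance, a Polyak–Łojasiewicz global risk, bounded drift and a large enough buffer. For stationary streams, constant total volume $D$, smoothness $\beta$, and a fixed step size $\eta\le1/(2\beta)$ and condition number above one, a matching construction yields a sharp threshold as $D\to\infty$. The worst-case excess risk over all dimensions is $\Theta(1/D)$ when $1/(1-\theta)$ is a constant factor below $\ln D/(2\ln(1+\eta\beta)\ln\ln D)$, and polynomially larger when it is a constant factor above. Discarding the oldest samples first raises the threshold by exactly the factor $\ln\ln D$.

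## 1. Introduction

Phones and sensors produce data continuously but can store little of it. When such devices train a shared model by federated learning, each works with a buffer that is only partly renewed between rounds. Keeping a sample is cheaper than collecting a new one, so the server needs to know how long samples can safely be kept.

FedStream (Anonymous, 2025) controls this choice through a conservation rate $\theta$, and measures its effect by the degree of staleness (DoS), essentially the mean age of the buffer. The main theorem of that paper bounds the training error by terms for data volume, staleness, heterogeneity and data change. The bound then serves as the server's objective in an incentive mechanism. It has two limitations. 1) *Sample reuse:* its proof treats the buffer gradient as unbiased given the current model, although the model was trained on most of that buffer. 2) *Postulated staleness:* the penalty linear in DoS enters through an assumption on the gradients and is not derived from the update rule.

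Other analyses of buffered federated learning account for reuse through uniform control over the model class (Marfoq et al., 2023; Zhao & Liang, 2026), or by restarting the optimizer and using disjoint batches (Dorn et al., 2026). To our knowledge, the dimension-free cost of staleness for the unmodified scheme has not been determined.

Three difficulties arise. First, on a nonconvex loss the influence of a sample can grow exponentially with its age, and random discarding leaves ages unbounded. Second, the gradient error caused by old samples moves the model, and this movement creates further error. Third, a matching lower bound must sustain this feedback while the buffer turns over, although the population risk keeps pulling the model to its minimum.

We split the buffer at an age quantile. Young samples are controlled by stability, and the error of old samples is charged to the progress of the algorithm. Our contributions are the following.

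- **A convergence bound from sample-level assumptions.** Theorem 3.7 needs smooth sample losses, bounded variance at fixed models, a Polyak–Łojasiewicz (PL) global risk, bounded drift, a fresh fraction in every round and a minimum volume. It allows heterogeneous clients and varying volumes. It has no dependence on the dimension, the number of clients or a heterogeneity bound.
- **The exact cost of reuse.** Take stationary streams, constant total volume $D$, and $S=1/(1-\theta)$. With the problem constants fixed, condition number above one, $S\to\infty$ and $D\ge S^{16}$, the worst-case reuse term is $(1+\eta\beta)^{(2+o(1))S\ln S}/D^2$ (Theorems 3.7 and 4.1). The term is absent for convex sample losses.
- **Sharp thresholds for two discarding rules.** In that setting we find the critical staleness, including its constant, for both random and oldest-first discarding (Theorem 4.3).

Section 2 reviews related work. Section 3 gives the model and the convergence analysis. Section 4 presents the lower bound and the thresholds, and Section 5 concludes. All proofs are in the Appendix.

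## 2. Related Work

### 2.1. Federated Learning with Stale Data

The closest work falls into three groups.

(1) *Staleness as assumed noise:* Anonymous (2025, Theorem 3.10) is our starting point. Liu & Wang (2025) analyze the same scheme and obtain a bound without a heterogeneity term. They also assume unbiased buffer gradients, with variance linear in DoS.

(2) *Uniform control:* Marfoq et al. (2023) study learning from local caches. Zhao & Liang (2026) bound the cumulative excess risk through an effective sample size. These bounds involve the complexity of the hypothesis class.

(3) *Conditionally fresh gradients:* Cutler et al. (2023) analyze stochastic tracking of strongly convex objectives. Dorn et al. (2026) give upper and lower bounds for client-specific windows under convex drift, resetting the solver so that it sees disjoint batches. Our drift assumption has the same form as theirs.

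None of these gives a dimension-free guarantee under genuine reuse for the nonconvex buffer iteration, or a threshold at which that iteration fails.

### 2.2. Sample Reuse and Stability

Algorithmic stability (Bousquet & Elisseeff, 2002) was applied to gradient methods by Hardt et al. (2016), whose expansion estimate we use. Charles & Papailiopoulos (2018) use a PL condition on the empirical loss of a fixed dataset. We impose it only on the population risk. Agarwal et al. (2020) use stability to analyze repeated steps on each batch for convex losses.

Several other tools are borrowed. The covariance argument in Lemma A.1 follows Feldman & Vondrák (2018) and Bousquet et al. (2020). Comparing with an earlier iterate is standard for dependent data (Duchi et al., 2012), and absorbing past movement into the descent term is standard for delayed gradients (Lian et al., 2015). Amir et al. (2021) showed that full-batch gradient descent can overfit in high dimension. Our lower bound uses the idea of writing the dataset into the iterate, which we take from Schliserman et al. (2024). What we add is the quantile split and a self-sustaining construction for a changing buffer, whose exponents agree.

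## 3. Problem Formulation

### 3.1. Federated Learning with Buffered Streams

There are $N$ clients. The buffer volumes are deterministic positive integers satisfying

$$D_k(t+1)=\theta D_k(t)+\Delta_k(t),\qquad D(t)=\sum_{k=1}^N D_k(t),\tag{1}$$

where $\theta D_k(t)$ is an integer. Under *random discarding*, as in FedStream, client $k$ keeps a uniformly random subset of size $\theta D_k(t)$ and adds $\Delta_k(t)$ new samples. The random choices are independent across clients and rounds, and independent of the sample values. All samples in round $0$ are new.

Sample $i$ belongs to client $k(i)$ and is first used in round $\tau_i$. Its *age* in round $t$ is $t-\tau_i$. The values $z_i\sim P_{k(i),\tau_i}$ are independent. Let $B_t$ index all samples stored in round $t$. One local gradient step, followed by volume-weighted averaging, gives

$$w_{t+1}=w_t-\eta\hat g_t,\qquad \hat g_t=\frac1{D(t)}\sum_{i\in B_t}\nabla f(w_t,z_i).\tag{2}$$

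The initial model $w_0$ is a deterministic point of a Euclidean space. The local risk, global risk and excess risk are

$$F_{k,t}(w)=\mathbb E_{z\sim P_{k,t}}f(w,z),\qquad F_t=\sum_k\frac{D_k(t)}{D(t)}F_{k,t},\qquad \Phi_t=F_t-\inf F_t.$$

All risks are assumed finite, with $\nabla F_{k,t}=\mathbb E\nabla f$.

### 3.2. Convergence Analysis under Sample Reuse

**Definition 3.1.** The volumes have *staleness level* $S\ge1$ if, in every training round, at least a fraction $1/S$ of the pooled buffer is new.

*Remark 3.2.* Equivalently, $\theta D(t-1)/D(t)\le1-1/S$. The volume-weighted DoS of FedStream is $\sum_{a=0}^t\theta^aD(t-a)/D(t)$, which is therefore at most $S$. For constant volumes we may take $S=1/(1-\theta)$, and the DoS converges to $S$.

Each assumption below concerns fixed models $w$. None concerns the trajectory.

**Assumption 3.3.** For every $z$, the gradient $\nabla f(\cdot,z)$ is $\beta$-Lipschitz.

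**Assumption 3.4.** For all $k,t,w$, we have $\mathbb E_{z\sim P_{k,t}}\|\nabla f(w,z)-\nabla F_{k,t}(w)\|^2\le\psi^2$.

**Assumption 3.5.** Each $F_t$ is bounded below and satisfies the PL inequality $\|\nabla F_t(w)\|^2\ge2\mu\Phi_t(w)$ for all $w$, where $0<\mu\le\beta$.

**Assumption 3.6.** For all $k,t,w$, we have $\|\nabla F_{k,t+1}(w)-\nabla F_{k,t}(w)\|\le\zeta$.

Put

$$\lambda=1+\eta\beta,\qquad x=\eta\beta S,\qquad \alpha=\min\{1,100x\}.$$

Let $\ell\ge1$ be the solution of $e^{\ell-1}/\ell=\max\{1,100x\}$. Thus $\ell=\ln x+\ln\ln x+O(1)$ as $x\to\infty$. Define the geometrically decaying weights

$$\varpi_a=\Big(1-\frac{\eta\mu}2\Big)^a+\min\Big\{1,\frac4{\eta\mu S\ell}\Big\}\kappa^a,\qquad \kappa=\max\Big\{1-\frac{\eta\mu}4,\ e^{-1/(4S\ell)}\Big\}.$$

**Theorem 3.7.** *Let Assumptions 3.3–3.6 hold and let $0<\eta\le1/(2\beta)$. Suppose that discarding is random, the staleness level is $S$, and $D(t)\ge(100x\ell)^2$ for all $t$. Then $\sum_{a\ge0}\varpi_a\le22/(\eta\mu)$, and for every $T$,*

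$$
\begin{aligned}
\mathbb E\Phi_T(w_T)\le{}&\underbrace{\varpi_T\Phi_0(w_0)}_{\rm(a)}\\
&+\sum_{t=0}^{T-1}\varpi_{T-1-t}\Bigg[\underbrace{\frac{13\alpha\eta\psi^2}{D(t)}}_{\rm(b)}+\underbrace{\frac{108\alpha\eta\psi^2\lambda^{2S\ell}}{D(t)^2}}_{\rm(c)}+\underbrace{20\eta\zeta^2S(S-1)}_{\rm(d)}+\underbrace{\Omega_t}_{\rm(e)}\Bigg],
\end{aligned}\tag{3}
$$

*where $\Omega_t=\max\{0,\mathbb E[\Phi_{t+1}(w_{t+1})-\Phi_t(w_{t+1})]\}$. If every $f(\cdot,z)$ is convex, term (c) can be deleted.*

The proof is in Appendices A.1 and A.2.

*Remark 3.8.* For stationary streams and constant volumes, (d) and (e) vanish, and

$$\mathbb E\Phi(w_T)\le\varpi_T\Phi(w_0)+O\!\left(\frac{\psi^2}{\mu}\min\{1,\eta\beta S\}\Big(\frac1D+\frac{\lambda^{2S\ell}}{D^2}\Big)\right)\tag{4}$$

with a universal constant. As $S$ grows, the bound first increases linearly, then stays at order $\psi^2/(\mu D)$, and finally grows faster than exponentially. In the first two regimes it is tight up to a factor $O(\beta/\mu)$ (Appendix A.4). Section 4 treats the third.

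*Remark 3.9.* The FedStream bound pays $2\beta\eta^2N\psi^2/D(t)$ per round. It also pays a heterogeneity term and a term $\beta\eta^2\sigma^2\cdot\mathrm{DoS}$ with a postulated coefficient $\sigma$, neither of which decreases with volume. When $100x\le1$, our terms (b) and (c) total $O(\beta\eta^2S\psi^2/D(t))$. In this regime a linear staleness law is therefore a consequence of reuse, with a coefficient of order $\psi^2/D(t)$. Actual change of the distributions is accounted for separately by (d) and (e).

The hypotheses of the two theorems are not nested. We drop unbiasedness along the trajectory, Lipschitz losses, bounded heterogeneity and the postulated staleness bound. We require smoothness of each sample loss, a fresh fraction, a minimum volume and a drift bound. We also state both the PL condition and the error for the global population risk.

## 4. Critical Staleness

In this section the streams are stationary, the volumes $D_k$ are constant with sum $D$, and $S=1/(1-\theta)$. We also consider *oldest-first discarding*, in which each client removes its $(1-\theta)D_k$ oldest samples, breaking ties by index. Set

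$$h(S)=\begin{cases}S\ln S,&\text{random discarding},\\ S,&\text{oldest-first discarding}.\end{cases}$$

### 4.1. Matching Lower Bound

**Theorem 4.1.** *Fix $0<\mu<\beta$, $\psi>0$, $0<\eta\le1/(2\beta)$, $\epsilon\in(0,1)$ and one of the two discarding rules. There is $S_0$ such that the following holds whenever $S\ge S_0$ and $D\ge S^{16}$. There exist a loss and a distribution, common to all clients and rounds, that satisfy Assumptions 3.3–3.5, and a global minimizer $w_0$ of the risk, such that with probability at least $1/2$,*

$$\Phi(w_t)\ge\frac{\psi^2}{\beta}\cdot\frac{\lambda^{2(1-\epsilon)h(S)}}{D^2}\qquad\text{for all }S^3\le t\le D^{1/4}.$$

*The dimension can be taken polynomial in $D$ and $\lambda^{h(S)}$.*

The proof is in Appendix A.3.

*Remark 4.2.* The instance has no drift, no heterogeneity and no initial error, so its excess risk is produced entirely by the sampling and reuse of data. Since $\ell\sim\ln S$ for fixed $\eta\beta$, the exponent in term (c) is optimal, including its leading constant.

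### 4.2. The Threshold

Let $\mathcal E(D,S)$ be the supremum of $\mathbb E\Phi(w_T)$ over all $T$, all dimensions, and all stationary instances that satisfy Assumptions 3.3–3.5 and start at a global minimizer. Define

$$S_c^{\rm rand}=\frac{\ln D}{2\ln\lambda\,\ln\ln D},\qquad S_c^{\rm old}=\frac{\ln D}{2\ln\lambda}.$$

**Theorem 4.3.** *Fix $0<\mu<\beta$, $\psi>0$ and $0<\eta\le1/(2\beta)$. For either discarding rule, let $S_c$ be the corresponding value above. If $D\to\infty$ and $S/S_c\to c\in[0,\infty)$, then*

$$\mathcal E(D,S)=\begin{cases}\Theta(1/D),&c<1,\\ D^{\,c-2+o(1)},&c\ge1.\end{cases}$$

The proof is in Appendix A.4.

*Remark 4.4.* For $c>2$ the worst-case risk grows polynomially in $D$, while $S=O(\ln D)$. Hence Assumptions 3.3–3.5 admit no bound that is polynomial in DoS and uniform in volume, dimension and horizon.

*Remark 4.5.* DoS alone does not determine the risk. Random discarding with $S\sim3S_c^{\rm rand}$ and oldest-first discarding with $S\sim6S_c^{\rm rand}$ have asymptotically the same steady-state mean age. Their worst-case risks are $D^{1+o(1)}$ and $\Theta(1/D)$, respectively. Moreover, for a given $\theta$, both rules obey (1), so changing the rule leaves the collection and training volumes unchanged.

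## 5. Conclusion

We derived the effect of staleness on FedStream from assumptions on individual samples. For stationary streams and constant volumes, we located the conservation rate at which the worst-case $1/D$ guarantee is lost. The lower bound concerns the iteration (2), not all algorithms. It uses high-dimensional nonconvex losses whose gradient noise is bounded in variance but not uniformly. The threshold is asymptotic at a fixed step size, and we have not optimized the numerical constants. Several local steps per round and data-dependent discarding remain open.

## A. Proofs of Theoretical Results

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ and

$$\xi_i(w)=\nabla f(w,z_i)-\nabla F_{k(i),\tau_i}(w).$$

The map $\xi_i$ is $2\beta$-Lipschitz. At any point independent of $z_i$, it has conditional mean zero and second moment at most $\psi^2$. The iterates are square integrable, by induction on $t$.

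For $0\le a\le t$, let $V_t(a)=|B_t\cap B_{t-a}|$ be the number of stored samples of age at least $a$. Under random discarding, condition on the history through round $t-a$. Any $r$ specified members of $B_{t-a}$ all survive to round $t$ with probability at most $\theta^{ar}$, with equality for $r=1$. Hence, conditionally on that history and with $\bar V=\theta^aD(t-a)$,

$$\mathbb EV_t(a)=\bar V,\qquad \operatorname{Var}V_t(a)\le\bar V,\qquad \Pr(V_t(a)\ge r)\le(e\bar V/r)^r\quad(r=1,2,\dots).\tag{5}$$

### A.1. Stability of Young Samples

**Lemma A.1.** *Condition on all discarding decisions. If all members of $J\subseteq B_t$ have age at most $A\le t$, then*

$$\Big\|\frac1{D(t)}\sum_{i\in J}\xi_i(w_t)\Big\|_2\le\frac\psi{\sqrt{D(t)}}+\frac{4\psi\lambda^A}{D(t)}.$$

*For convex sample losses, $\lambda^A$ can be replaced by $\eta\beta A$.*

*Proof.* For an index set $I$, let $w^I$ be the trajectory obtained by replacing $f(\cdot,z_i)$ with its expectation for every $i\in I$. It is independent of $(z_i)_{i\in I}$, and each of its update maps is $\lambda$-Lipschitz. For $i\in J\setminus I$, the trajectories $w^I$ and $w^{I\cup i}$ agree through round $\tau_i$. For $\tau_i\le s<t$,

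$$\|w^I_{s+1}-w^{I\cup i}_{s+1}\|\le\lambda\|w^I_s-w^{I\cup i}_s\|+\frac\eta{D(s)}\|\xi_i(w_s^{I\cup i})\|.$$

Therefore

$$\|w^I_t-w_t^{I\cup i}\|_2\le d_i:=\eta\psi\sum_{s=\tau_i}^{t-1}\frac{\lambda^{t-1-s}}{D(s)},\qquad \sum_{i\in J}d_i=\eta\psi\sum_{a=1}^A\lambda^{a-1}\frac{|J\cap B_{t-a}|}{D(t-a)}\le\frac{\psi\lambda^A}\beta .$$

Let $X_i=\xi_i(w_t^{\{i\}})$. For $i\ne j$, the vector $\xi_i(w_t^{\{i,j\}})$ does not depend on $z_j$. Both $X_j$ and $\xi_j(w_t^{\{i,j\}})$ have mean zero over $z_j$. The same holds with $i$ and $j$ exchanged, so

$$\mathbb E\langle X_i,X_j\rangle=\mathbb E\big\langle X_i-\xi_i(w_t^{\{i,j\}}),\,X_j-\xi_j(w_t^{\{i,j\}})\big\rangle\le4\beta^2d_id_j.$$

Thus $\|\sum_JX_i\|_2\le\psi\sqrt{|J|}+2\beta\sum_Jd_i$. Replacing each $X_i$ by $\xi_i(w_t)$ costs at most another $2\beta\sum_Jd_i$. This proves the first claim.

For convex losses the update maps are nonexpansive, because $\eta\le2/\beta$. The same argument then gives $\sum_Jd_i\le\eta\psi A$. ∎

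### A.2. Proof of Theorem 3.7

Put $q=1-1/S$, $p=e^{1-\ell}$ and $L=2S\ell$. The hypotheses give

$$100xp\ell=\alpha,\qquad D(t)\ge p^{-2},\qquad \eta\beta\le\alpha/2,\qquad \theta^aD(t-a)\le q^aD(t).$$

Write $\nu_t=\psi/\sqrt{D(t)}$, $g_t=\|\hat g_t\|_2$, $G_t=\|\nabla F_t(w_t)\|_2$ and

$$Q_t=\frac1L\sum_{a=1}^te^{-a/L}g_{t-a}^2.$$

By Cauchy–Schwarz,

$$\sum_{a=1}^te^{-a/L}g_{t-a}\le L\sqrt{Q_t}.\tag{6}$$

**Step 1: splitting the buffer.** Let $O_t$ consist of the $m=\lfloor pD(t)\rfloor$ oldest members of $B_t$, with ties broken by index. Decompose

$$\varepsilon_t:=\hat g_t-\nabla F_t(w_t)=M_t+R_t+Y_t+Z_t,$$

where

$$M_t=\frac1{D(t)}\sum_{i\in O_t}\xi_i(w_{\tau_i}),\qquad R_t=\frac1{D(t)}\sum_{i\in O_t}\big(\xi_i(w_t)-\xi_i(w_{\tau_i})\big),$$

$$Y_t=\frac1{D(t)}\sum_{i\in B_t\setminus O_t}\xi_i(w_t),\qquad Z_t=\frac1{D(t)}\sum_{i\in B_t}\big(\nabla F_{k(i),\tau_i}-\nabla F_{k(i),t}\big)(w_t).$$

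Given the discarding decisions, the vectors $\xi_i(w_{\tau_i})$, ordered by arrival, are martingale differences. Hence $\|M_t\|_2\le\nu_t$.

By Assumption 3.6, $\|Z_t\|\le\zeta\sum_{a=1}^tV_t(a)/D(t)$. Each ratio lies in $[0,1]$ and has mean at most $q^a$. Therefore

$$\|Z_t\|_2\le\zeta\sum_{a\ge1}q^{a/2}\le\bar\zeta:=2\zeta\sqrt{S(S-1)}.$$

**Step 2: old samples.** Telescoping $w_t-w_{\tau_i}$ gives

$$\|R_t\|\le2\eta\beta\sum_{a=1}^t\frac{\min\{m,V_t(a)\}}{D(t)}\|\hat g_{t-a}\|.$$

Condition on the history through round $t-a$, which determines $\hat g_{t-a}$. By (5), the conditional $L^2$ norm of the fraction is at most

$$\min\{p,q^a\}+\frac{q^{a/2}}{\sqrt{D(t)}}\le p^{1-1/\ell}q^{a/\ell}+pq^{a/2}\le4pe^{-a/L}.$$

Here we used $p^{-1/\ell}\le e$ and $q\le e^{-1/S}$. Minkowski's inequality and (6) now give

$$\|R_t\|_2\le8\eta\beta pL\sqrt{Q_t}=0.16\,\alpha\sqrt{Q_t}.\tag{7}$$

**Step 3: young samples.** If $p=1$, then $Y_t=0$, and we set $J_t=0$. Otherwise $100x>1$. Let $A_t$ be the largest age in $B_t\setminus O_t$. By (5), for integers $a\ge0$,

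$$\Pr(A_t\ge a)\le(eq^a/p)^{m+1}\le e^{-(m+1)(a/S-\ell)},$$

because $A_t\ge a$ means that at least $m+1$ samples have age at least $a$. Also $m+1\ge pD(t)\ge1/p\ge100\eta\beta S$. Hence

$$\Pr(A_t\ge S\ell+y)\le e^{-100\eta\beta y}\qquad(y\ge0).$$

Since $\ln\lambda\le\eta\beta$, this yields $\mathbb E\lambda^{2A_t}\le\frac{100}{98}\lambda^{2S\ell}$. Lemma A.1 then gives

$$\|Y_t\|_2\le\nu_t+J_t,\qquad J_t=6\psi\lambda^{S\ell}/D(t).$$

The tail bound also gives $\eta\beta\|A_t\|_2\le x\ell+\sqrt2/100\le3x\ell\le0.03\sqrt{D(t)}$. For convex losses we may therefore take $J_t=0.12\nu_t$.

In every case,

$$\tfrac12\|\varepsilon_t\|_2^2\le\|R_t\|_2^2+(2\nu_t+J_t+\bar\zeta)^2\le\|R_t\|_2^2+12\nu_t^2+3J_t^2+3\bar\zeta^2.\tag{8}$$

**Step 4: the cross term when $\alpha<1$.** In this case $p=\ell=1$, $O_t=B_t$, $L=2S$ and $x=\alpha/100$. Given the discarding decisions, $\langle\nabla F_t(w_{\tau_i}),\xi_i(w_{\tau_i})\rangle$ has mean zero. Subtracting these terms and telescoping,

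$$\mathbb E\langle\nabla F_t(w_t),M_t\rangle=\sum_{a=1}^t\mathbb E\Big\langle\nabla F_t(w_{t-a+1})-\nabla F_t(w_{t-a}),\ \frac1{D(t)}\sum_{i\in B_t\cap B_{t-a}}\xi_i(w_{\tau_i})\Big\rangle.$$

The two factors have $L^2$ norms at most $\eta\beta g_{t-a}$ and $\nu_tq^{a/2}$. By (6), the sum has absolute value at most $2x\nu_t\sqrt{Q_t}\le x(\nu_t^2+Q_t)$. The contribution of $R_t+Z_t$ is at most $G_t(\|R_t\|_2+\bar\zeta)$. Thus

$$|\mathbb E\langle\nabla F_t(w_t),\varepsilon_t\rangle|\le\tfrac14G_t^2+2\|R_t\|_2^2+2\bar\zeta^2+\tfrac\alpha{100}(\nu_t^2+Q_t).\tag{9}$$

**Step 5: one round.** With $\nabla=\nabla F_t(w_t)$, we have the identity

$$\langle\nabla,\hat g_t\rangle=\tfrac\alpha2\big(\|\nabla\|^2+\|\hat g_t\|^2-\|\varepsilon_t\|^2\big)+(1-\alpha)\big(\|\nabla\|^2+\langle\nabla,\varepsilon_t\rangle\big).$$

Smoothness and $\eta\beta\le\alpha/2$ give

$$\frac{\mathbb E[F_t(w_{t+1})-F_t(w_t)]}\eta\le-\tfrac12G_t^2-\tfrac\alpha4g_t^2+\tfrac\alpha2\|\varepsilon_t\|_2^2+(1-\alpha)|\mathbb E\langle\nabla,\varepsilon_t\rangle|.$$

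Insert (7)–(9). The coefficient of $Q_t$ is at most $3(0.16\alpha)^2+\alpha/100\le\alpha/10$. Put $\phi_t=\mathbb E\Phi_t(w_t)$ and $\kappa_1=1-\eta\mu/2$. The PL inequality yields

$$\phi_{t+1}\le\kappa_1\phi_t-\tfrac{\alpha\eta}4g_t^2+\tfrac{\alpha\eta}{10}Q_t+e_t,\qquad e_t=\eta\big(12.01\alpha\nu_t^2+3\alpha J_t^2+5\bar\zeta^2\big)+\Omega_t.\tag{10}$$

The quantity $e_t\ge0$ is at most the bracket in (3). For convex losses it is at most that bracket without (c).

**Step 6: closing the recursion.** Since $\kappa\ge e^{-1/(2L)}$, we have $L^{-1}\sum_{a\ge1}e^{-a/L}\kappa^{-a}\le2$. Hence

$$\sum_{t<T}\kappa^{T-1-t}Q_t\le2\sum_{t<T}\kappa^{T-1-t}g_t^2.$$

Replace $\kappa_1$ by $\kappa\ge\kappa_1$ in (10) and unroll. For every $T$,

$$\phi_T+\frac{\alpha\eta}{20}\sum_{t<T}\kappa^{T-1-t}g_t^2\le W_T:=\kappa^T\phi_0+\sum_{t<T}\kappa^{T-1-t}e_t.\tag{11}$$

This proves (3) when $\eta\mu S\ell\le4$.

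For the remaining case, note that $e^{-a/L}\le\kappa^{a-1}$. So (11) also gives $\alpha\eta Q_t/10\le2W_t/L$. Substituting in (10),

$$\phi_{t+1}\le\kappa_1\phi_t+e_t+2W_t/L.$$

Unroll again, using

$$\frac2L\sum_{j=0}^{a-1}\kappa_1^j\kappa^{a-1-j}\le\frac{2\kappa^a}{L(\kappa-\kappa_1)}\le\frac{4\kappa^a}{\eta\mu S\ell}.$$

This proves (3). Finally, $(1-\kappa)^{-1}\le\max\{4/(\eta\mu),5S\ell\}$, so $\sum_a\varpi_a\le2/(\eta\mu)+20/(\eta\mu)$. ∎

### A.3. Proof of Theorem 4.1

In the construction, samples leave marks of size about $1/D$ in the model. At regular intervals, the population risk copies the marks into a register and amplifies them. A sample that survives long enough recognizes its mark and pushes the model uphill. The height gained allows further amplification without violating the PL inequality.

Symbols introduced in this proof are local to it. The rescaling $f\mapsto(\psi^2/\beta)f(\beta w/\psi,z)$ reduces the claim to $\beta=\psi=1$, $\mu<1$ and $\eta\le1/2$. Asymptotic notation refers to $S\to\infty$. Its constants may depend on $\eta,\mu,\epsilon$, but not on $D$ or the dimension. All functions below have locally Lipschitz gradients, so it suffices to bound Hessians almost everywhere.

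**Step 1: parameters.** Choose $b\in(\mu,1)$, and $\gamma\in(0,1/4)$ with $1/\gamma$ an integer, such that $\Lambda=1+\eta b$ satisfies

$$(1-\gamma)\ln\Lambda>(1-\epsilon)\ln\lambda.\tag{12}$$

Define a block length $n$, a number of blocks $K$ and a survival function $\vartheta$ as follows.

| Rule | $n$ | $K$ | $\vartheta(a)$ |
|---|---|---|---|
| random | $\lceil S\rceil$ | $\lfloor(1-\gamma)\ln S\rfloor$ | $\theta^a$ |
| oldest-first | $\lfloor\gamma S/4\rfloor$ | $4/\gamma-4$ | $(1-a/S)_+$ |

Let $H=(K+3)n$. For both rules, $n=\Theta(S)$, $K=O(\ln S)$ and $Kn=(1-\gamma+o(1))h(S)$. For $1\le a\le H+1$,

$$\frac1{\vartheta(a)}=O(S^{1-\gamma}),\qquad \Big|\frac1{\vartheta(a)}-\frac1{\vartheta(a-1)}\Big|=O(S^{-\gamma}).\tag{13}$$

For $a\le t$, the count $V_t(a)$ has mean $\vartheta(a)D$ and variance at most $\vartheta(a)D$. Under oldest-first discarding it is deterministic. Under both rules, $V_t(1)=\theta D$.

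Set

$$T=\lfloor D^{1/4}\rfloor,\qquad \delta=\frac\eta{2D},\qquad \omega=S^{-\gamma/4},\qquad s_t=\min\{(\delta/S)e^{t/H},\ \delta\Lambda^{Kn}\}.$$

The sequence $s_t$ is nondecreasing and changes by a factor of at most $e$ over $H$ rounds. It equals $\delta\Lambda^{Kn}$ for $t\ge S^3$.

Define a reference path by $\bar u_1=\bar c_1=0$ and

$$\bar u_{t+1}=(1-\eta b)\bar u_t+s_t,\qquad \bar c_{t+1}=\bar c_t+s_t,\qquad \bar v_t=\bar u_t+\bar c_t.$$

By induction, $0\le\bar u_t\le s_t/(\eta b)$. Hence

$$s_t\le\bar v_{t+1}-\bar v_t\le2s_t\quad(t\ge1),\qquad \bar u_t\ge s_{t-1}\ge s_t/2\quad(t\ge2).\tag{14}$$

A sample is $z=(l,\varsigma)$, uniform on $\{1,\dots,M\}\times\{\pm1\}$, where $M$ is chosen in Step 3. Let $\mathcal M$ be the set of points of $\delta\mathbb Z^M$ with $\ell_1$ norm at most $\delta DT$. Assign to each $m'\in\mathcal M$ a unit vector $e(m')\in\mathbb R^d$, with pairwise distances at least $1$. Normalized random sign vectors show that $d=O(\ln|\mathcal M|)=O(DT\ln M)$ suffices.

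The model is

$$w=(u,c,m,y_1,\dots,y_J)\in\mathbb R\times\mathbb R\times\mathbb R^M\times(\mathbb R^d)^J,\qquad J=\lfloor T/n\rfloor.$$

We start at $w_0=0$ and write $v=u+c$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. In any dimension, $\chi(\|\cdot\|/r)$ has gradient $O(1/r)$ and Hessian $O(1/r^2)$.

**Step 2: the population risk.** For register $j$, put $\delta_j=\min\{\delta,s_{jn}\}$. Define radii by $r_{j,t}=0$ for $t\le jn$, by $r_{j,jn+1}=\omega\delta_j$, and by

$$r_{j,t+1}=r_{j,t}+\eta b\rho_{j,t},\qquad \rho_{j,t}=\min\{r_{j,t},\omega s_{jn}\},\qquad jn<t<(j+K+1)n.$$

From round $(j+K+1)n$ on, the radius stays at its final value $\bar r_j$.

The radius is multiplied by $\Lambda$ in each step until it reaches $\omega s_{jn}$. This takes at most $Kn$ steps, since $s_{jn}\le\delta\Lambda^{Kn}$. At least $n-1$ steps remain, so

$$\bar r_j\ge(n-1)\eta b\,\omega s_{jn}=\Omega(\omega Ss_{jn}).\tag{15}$$

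These movements are generated by the potentials

$$U_{j,jn}=-\frac{\omega\delta_j}\eta\sum_{m'\in\mathcal M}\chi\Big(\frac{8\|(m-m',y_j)\|}{\delta_j}\Big)\langle e(m'),y_j\rangle,$$

$$U_{j,t}=-b\int_0^{\|y_j\|}\big(\rho_{j,t}-|r-r_{j,t}|\big)_+\,dr,\qquad jn<t<(j+K+1)n.$$

For all other $t$, set $U_{j,t}=0$.

The summands of $U_{j,jn}$ have disjoint supports, so its Hessian is $O(\omega)$. A gradient step on it sends $(m',0)$ to $(m',\omega\delta_je(m'))$.

The second potential has radial curvature at most $b$ in absolute value. The same holds for its tangential curvature, because $\rho_{j,t}\le r_{j,t}$ implies $(\rho_{j,t}-|r-r_{j,t}|)_+\le r$. A gradient step on it moves a point of radius $r_{j,t}$ radially to radius $r_{j,t+1}$.

Each $U_{j,t}$ has value $O(\omega s_t^2)$ and gradient $O(\omega s_t)$. The sum $U_t=\sum_jU_{j,t}$ has at most $K+1$ nonzero terms, which depend on disjoint sets of variables. Thus, for large $S$,

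$$|U_t|=O(K\omega s_t^2),\qquad\|\nabla U_t\|=O(K\omega s_t),\qquad\|\nabla^2U_t\|\le b.\tag{16}$$

Define

$$F(w)=\frac b2u^2+\sum_{t=2}^T\chi_t(u,c)\,U_t(m,y),\qquad \chi_t=\chi\Big(\frac{16\|(u,c)-(\bar u_t,\bar c_t)\|}{s_t}\Big).$$

The cutoff $\chi_t$ is supported in a disc of radius $s_t/8$. These discs are disjoint, since $\bar c_{t'}-\bar c_t\ge s_{t'}/2$ for $t'>t$. By (14), $u\ge s_t/4$ on disc $t$.

Off the discs, $F=bu^2/2$. On disc $t$, (16) and $K\omega=o(1)$ give

$$F=(1+o(1))\,bu^2/2,\qquad \partial_uF=(1+o(1))\,bu.$$

Hence $F\ge0=F(0)$, and $\|\nabla F\|^2\ge(2b-o(1))F\ge2\mu F$ everywhere.

In $\nabla^2F$, the Hessian of $bu^2/2$ and the term $\chi_t\nabla^2U_t$ act on orthogonal blocks. All remaining terms are $O(K\omega)$. Thus $\|\nabla^2F\|\le b+o(1)$.

**Step 3: the sample losses.** For integers $t\ge1$, define

$$\pi_0(t)=\min\{1,(K+3-t/n)_+\},\qquad \pi_j(t)=\big(1-|t/n-(j+K+2)|\big)_+\quad(j\ge1).$$

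For $t\le T$, we have $\sum_{j=0}^J\pi_j(t)=1$, with at most two nonzero terms. Put

$$p_{0,t}=\frac{\pi_0(t)s_t}{\eta\theta},\qquad p_{j,t}=\frac{\pi_j(t)s_t}{\eta\,\vartheta(t-jn+1)},$$

where $p_{j,t}=0$ whenever $\pi_j(t)=0$.

Let $I_t=[\bar v_t-s_t/8,\bar v_t+s_t/8]$. By (14), the gap between $I_t$ and $I_{t+1}$ is at least $s_t/2$. Let $P_j'$ equal $p_{j,t}$ on $I_t$, and interpolate linearly across the gaps. To the left of $I_1$, let $P_j'=0$ for $j\ge1$. There, let $P_0'$ fall linearly to zero over a length $ns_1$ and vanish further left. Set $P_j(v)=\int_{-\infty}^vP_j'$.

For $j\ge1$, the support of $P_j'$ lies in $[\bar v_{(j+K+1)n},\bar v_{(j+K+3)n}]$, which has length $O(Ss_{jn})$. By (13), $|p_{j,t+1}-p_{j,t}|=O(S^{-\gamma}s_{jn})$. Consequently

$$|P_j''|=O(S^{-\gamma}),\qquad|P_j'|=O(S^{1-\gamma}s_{jn}),\qquad|P_j|=O(S^{2-\gamma}s_{jn}^2).\tag{17}$$

Since $s_t=\Theta(\delta/S)$ for $t\le H$, we similarly have

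$$|P_0''|=O(1/S),\qquad|P_0'|=O(\delta/S),\qquad|P_0|=O(H\delta^2/S^2)=o(\delta^2).\tag{18}$$

Let $\varrho(r)=\operatorname{sgn}(r)(1-\chi(2|r|))$. This function is smooth. At every integer it equals the sign function and has derivative zero. Define

$$\Gamma_{j,l}(y)=\sum_{m'\in\mathcal M}\operatorname{sgn}(m'_l)\,\chi\Big(\frac{8\|y-\bar r_je(m')\|}{\bar r_j}\Big),$$

whose summands have disjoint supports. The loss is

$$f(w,(l,\varsigma))=F(w)-\varsigma E_l(w),\qquad E_l(w)=\frac{m_l}2+\varrho(m_l/\delta)P_0(v)+\sum_{j=1}^J\Gamma_{j,l}(y_j)P_j(v).$$

Its expectation is $F$, because $\varsigma$ is a symmetric sign independent of $l$.

*Smoothness.* By (18), the second term of $E_l$ has gradient and Hessian $o(1)$. For the third term, the Hessian in $(y_1,\dots,y_J)$ is block diagonal. By (15) and (17), its norm is

$$O\Big(\max_j|P_j|/\bar r_j^2\Big)=O(S^{-\gamma}/\omega^2)=o(1).$$

At most three indices $j$ contribute derivatives in $v$ at any point. They give mixed second derivatives $O(S^{-\gamma}/\omega)$ and pure second derivatives $O(S^{-\gamma})$. Therefore $\|\nabla^2f\|\le b+o(1)\le1$.

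*Variance.* Fix $w$. Each $y_j$ lies in the support of the cutoff of at most one $m'$, and $m'$ has at most $DT$ nonzero entries. So for all but $JDT$ labels $l$, the third term of $E_l$ has zero gradient at $w$, and $\|\nabla E_l(w)\|\le1/2+o(1)$.

For every label, (15) and (17) bound $\|\nabla E_l\|$ by a number $C_*\ge1$ that is polynomial in $D$ and $\lambda^{h(S)}$ and independent of $M$ and $d$. Take

$$M=\big\lceil2JDT\,C_*^2+4(DT)^2\big\rceil.$$

The variance is then at most $(1/2+o(1))^2+1/2\le1$. This verifies Assumptions 3.3–3.5 and the claim on the dimension.

**Step 4: the trajectory.** Consider the event that both of the following hold.

- The at most $DT$ samples used before round $T$ have distinct labels.
- For all $t<T$ and $j\ge1$ with $\pi_j(t)>0$,

$$\Big|\frac{V_t(t-jn+1)}{\vartheta(t-jn+1)D}-1\Big|\le\frac1{32T}.\tag{19}$$

Labels collide with probability at most $1/8$. There are at most $2T$ conditions (19). By Chebyshev's inequality and (13), one of them fails with probability $O(T^3S/D)=O(SD^{-1/4})=o(1)$. So the event has probability at least $1/2$.

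On this event, we prove by induction that for $1\le t\le T$:

1. $m(t)=\delta\sum_{t'<t}\sum_{i\in B_{t'}}\varsigma_i\mathbf e_{l_i}\in\mathcal M$, where $\mathbf e_l$ is the $l$-th basis vector.
2. $y_j(t)=0$ for $t\le jn$, and $y_j(t)=r_{j,t}\,e(m(jn))$ for $t>jn$.
3. Both $|u(t)-\bar u_t|$ and $|c(t)-\bar c_t|$ are at most $ts_t/(32T)$.

At $w_0=0$, only the term $m_l/2$ has a nonzero gradient. This gives the claims for $t=1$.

Assume them at some $t<T$. By claim 3, $v(t)\in I_t$. For $t\ge2$, the point $(u(t),c(t))$ also lies in the interior of the region where $\chi_t=1$. Hence $F=bu^2/2+U_t$ near $w_t$. This holds for $t=1$ as well, with $U_1=0$.

*The marks.* By claims 1 and 2, $U_t$ has zero gradient in $m$ at $w_t$, and $\varrho'(m_l(t)/\delta)=0$. So only the term $m_l/2$ moves $m$. This proves claim 1 at $t+1$.

*The registers.* If $t\le(j+K+1)n$, then $P_j(v(t))=P_j'(v(t))=0$. If $t>(j+K+1)n$, then $y_j(t)=\bar r_je(m(jn))$. Near this point, $\Gamma_{j,l}$ is constant and equal to $\operatorname{sgn}(m_l(jn))$. In both cases $E_l$ has zero gradient in $y_j$. The registers are therefore moved only by $U_t$, and Step 2 gives claim 2 at $t+1$.

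*The push.* Since labels are distinct, every $i\in B_t$ satisfies

$$\varsigma_i\varrho(m_{l_i}(t)/\delta)=\mathbf 1\{\tau_i<t\},\qquad \varsigma_i\operatorname{sgn}(m_{l_i}(jn))=\mathbf 1\{\tau_i<jn\}\quad(jn\le t).$$

Thus the terms $E_{l_i}$ add to each of $u$ and $c$ the amount

$$\frac\eta D\Big(V_t(1)p_{0,t}+\sum_{j\ge1:\,\pi_j(t)>0}V_t(t-jn+1)\,p_{j,t}\Big)=s_t(1+\iota_t),\qquad|\iota_t|\le\frac1{32T},$$

where we used (19) and $\sum_j\pi_j(t)=1$. It follows that

$$u(t+1)=(1-\eta b)u(t)+s_t(1+\iota_t),\qquad c(t+1)=c(t)+s_t(1+\iota_t).$$

Subtracting the reference recursion and using $s_t\le s_{t+1}$ proves claim 3 at $t+1$.

Finally, for $S^3\le t\le T$, we have $u(t)\ge s_t/4=\eta\Lambda^{Kn}/(8D)$. Hence

$$\Phi(w_t)=F(w_t)=\Omega(\Lambda^{2Kn}/D^2).$$

By (12) and $Kn=(1-\gamma+o(1))h(S)$, this exceeds $\lambda^{2(1-\epsilon)h(S)}/D^2$ for large $S$. ∎

### A.4. Proof of Theorem 4.3 and Remark 3.8

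*Upper bounds.* For random discarding, $S=O(\ln D)$, so the volume condition of Theorem 3.7 holds for large $D$. If $c>0$, then $\ell\sim\ln S\sim\ln\ln D$. If $c=0$, then $\ell\le(1+o(1))\ln\ln D$. In both cases $\lambda^{2S\ell}=D^{c+o(1)}$, and (4) gives

$$\mathcal E(D,S)\le O(1/D)+D^{c-2+o(1)}.\tag{20}$$

For oldest-first discarding, all ages are below $S$. Lemma A.1 with $J=B_t$ gives

$$\|\hat g_t-\nabla F(w_t)\|_2\le\psi/\sqrt D+4\psi\lambda^S/D.$$

The identity in Step 5 of Appendix A.2 with $\alpha=1$, together with smoothness and the PL inequality, gives

$$\phi_{t+1}\le(1-\eta\mu)\phi_t+\tfrac\eta2\|\hat g_t-\nabla F(w_t)\|_2^2.$$

Therefore

$$\phi_T\le(1-\eta\mu)^T\phi_0+\frac{\psi^2}\mu\Big(\frac1D+\frac{16\lambda^{2S}}{D^2}\Big).$$

Since $\lambda^{2S}=D^{c+o(1)}$, (20) holds for this rule too.

*Lower bounds.* Take $f(w,z)=\beta w^2/2+\psi zw$ on $\mathbb R$, with $z$ a symmetric sign and $w_0=0$. Under either rule, $\mathbb E\Phi(w_1)=\beta\eta^2\psi^2/(2D)$. Hence $\mathcal E=\Omega(1/D)$.

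If $c\ge1$, then $S\to\infty$, $D\ge S^{16}$ eventually, and $\lambda^{2h(S)}=D^{c+o(1)}$. Theorem 4.1 gives $\mathcal E\ge D^{(1-\epsilon)c-2+o(1)}$ for every $\epsilon\in(0,1)$. With (20), this proves Theorem 4.3.

*Tightness in Remark 3.8.* For the same quadratic under random discarding, the gradient errors in rounds $s$ and $t$ have covariance $\psi^2\theta^{|t-s|}/D$. Put $r=1-\eta\beta$. Summing the geometric series,

$$\lim_{T\to\infty}\mathbb E\Phi(w_T)=\frac{\beta\eta^2\psi^2}{2D}\cdot\frac{1+r\theta}{(1-r^2)(1-r\theta)}\ge\frac{\psi^2}{4\beta D}\cdot\frac x{1+x}.$$

The inequality uses $1-r^2\le2\eta\beta$ and $1-r\theta\le(1+x)/S$. This matches the $1/D$ term of (4) up to a factor $O(\beta/\mu)$. ∎
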